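\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\KS}{\mathbf{KS}}
\newcommand{\GTS}{\mathbf{GTS}}
\newcommand{\compl}{\mathbf{compl}}
\newcommand{\may}{\mathrm{may}}
\newcommand{\must}{\mathrm{must}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\down}{{\downarrow}}

\title{Completeness Is Expressiveness\\ in Abstraction with Parity Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstraction formalism is complete for a formula if every model of the
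formula has a finite abstraction that proves it. For Generalised Kripke Modal
Transition Systems and models with one initial state, this is weaker than being
able to define the formula. We show that the difference disappears when the
systems carry a parity fairness condition, for every fixed range of priorities
that includes an odd one. If each finitely branching model of a $\mu$-calculus
formula with one initial state can be verified by some finite abstraction over
this range, then a single such abstraction verifies all models. Under thorough
semantics, the completeness set therefore consists exactly of the satisfiable
formulae that the formalism can define. If the least priority is odd, even
countably infinite abstractions define no further formulae. The same proof
shows that a regular language of infinite trees which is a union of languages
of one nondeterministic Mostowski index, containing an odd priority, has that
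index itself.
\end{abstract}

\section{Introduction}

A model checker cannot explore an infinite state space. To verify such a
system, one looks for a finite abstraction on which the required property can
still be proved. Two questions then arise about the formalism in which
abstractions are written. Its \emph{expressiveness} tells us which classes of
systems a single abstract model can describe. Its \emph{completeness set}
contains the formulae for which the search can always succeed: every system
satisfying the formula has a finite abstraction that proves it. In the second
question the abstraction may depend on the system, and it may be arbitrarily
large.

Gazda and Willemse~\cite{GW} compared the two notions. They showed that, under
thorough semantics, greater expressiveness gives greater completeness, and that
the converse is false in general. They also found that the completeness set of
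Generalised Kripke Modal Transition Systems (GTSs)~\cite{SG} depends on the
concrete structures that are admitted. For instance, a model of
$\mu X.\,p\vee\lozenge X$ with one initial state is verified by a GTS that
counts the distance to $p$, whereas no finite GTS serves for all models. They
asked for conditions under which expressiveness and completeness are related,
and for exact descriptions of completeness over subclasses of Kripke
Structures.

We answer both questions for GTSs with fairness. Fairness is the standard
remedy for incompleteness: with unrestricted parity conditions, GTSs are a
notation for tree automata, which are complete for the whole
$\mu$-calculus~\cite{DN05}. Between plain GTSs and tree automata lies an
infinite family of formalisms, one for each \emph{index} $J$, the interval of
priorities that an abstraction may use. Index $[0,0]$ gives plain GTSs, $[1,2]$
gives B\"uchi fairness and $[0,1]$ gives co-B\"uchi fairness. The issue is how
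much fairness a given formula requires.

A tailor-made abstraction can often do with less fairness than a general one,
because it can count. Consider the property that $p$ holds only finitely often
on every path. B\"uchi fairness suffices for each model in which the number of
maximal blocks of $p$-states on a path is bounded, although it does not define
the property. A finite model needs no fairness at all, since it is its own
abstraction. We prove that such savings are never available for \emph{all}
models of a formula, once $J$ contains an odd priority.

\begin{enumerate}
\item Let $J$ contain an odd priority. If every finitely branching model of
$\varphi$ with one initial state has a finite abstraction of index $J$ proving
$\varphi$, then one such abstraction works for all models
(Theorem~\ref{thm:uniform}). This holds for both game semantics and thorough
semantics.

\item For such $J$, the completeness set is the same over the three classes of
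structures studied in~\cite{GW}. Under thorough semantics it is the set of
satisfiable formulae definable with index $J$ (Theorem~\ref{thm:sets}). This
yields a converse to the implication of Gazda and Willemse
(Theorem~\ref{thm:preorders}).

\item Behind these results is a statement on infinite abstractions. If the
least priority of $J$ is odd, a countable abstraction that verifies all
finitely branching models of a formula can be replaced by a finite one of the
same index (Theorem~\ref{thm:collapse}). If the least priority is even,
countably many states are worth exactly one further priority below it
(Corollary~\ref{cor:even}).

\item On infinite binary trees, a regular language that is a union of languages
of nondeterministic index $J$ has index $J$, provided that $J$ contains an odd
priority (Theorem~\ref{thm:trees}).
\end{enumerate}

With infinitely many initial states the first statement would be immediate, as
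one could abstract a disjoint union of models; this is the argument used
in~\cite{GW}. Below a single initial state, models cannot be combined freely,
and a proof of $\varphi$ may bypass the parts that are hard to verify. We
proceed differently. A proof of $\varphi$ on an infinite abstraction induces a
well-quasi-order on its states, and the proof survives when transitions are
redirected to smaller states. We then show that, with such redirections,
finitely many states suffice. The main difficulty is to redirect transitions
without losing the fair paths.

\paragraph{Related work.}
Kesten and Pnueli~\cite{KP} used fairness to obtain complete abstraction for
linear time. For branching time, hypertransitions give completeness for
formulae without least fixpoints~\cite{AGJ}. Frameworks that are complete for
the full $\mu$-calculus are due to Dams and Namjoshi~\cite{DN04,DN05} and to
Fecher and Huth~\cite{FH}. In those results the fairness condition is allowed to
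grow with the formula. Our abstract models and games are variants of theirs.

The nondeterministic index hierarchy on trees is strict, by a theorem of
Niwi\'nski~\cite{Niw}. Colcombet and L\"oding~\cite{CL} characterised the
languages of a given index by the existence of a uniform bound on certain
counters; see also~\cite{IL}, and~\cite{KNPS} for further history. Our results
show, in effect, that a separate finite bound for each tree is enough. Topology
gives related information at the bottom of the hierarchy. On infinite words,
the co-B\"uchi case of our union theorem follows from Landweber's
theorem~\cite{Lan}, and B\"uchi automata already recognise all regular
languages. On trees, regular $\Pi^0_2$ languages~\cite{CMS} and Borel B\"uchi
languages~\cite{SW} are recognised by weak alternating automata. The closest
result we know is the dichotomy of Niwi\'nski, Parys and
Skrzypczak~\cite{NPS}: if the well-founded witnesses of an MSO formula can be
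chosen with ranks below a countable ordinal, then they can be chosen with ranks
below some $\omega\cdot n$. It concerns a single well-founded set, whereas the
ranks that matter here are nested and may be reset infinitely often.

Two ideas in our proofs are borrowed. Reducing thorough semantics to game
semantics is the semantic minimisation of Godefroid and Huth~\cite{GH}. Cutting
a strategy tree by means of a well-quasi-order and folding its leaves back is
familiar from games with counters~\cite{BJK,CRR}. In those games the winning
condition is visible on the play. Here it concerns one unknown path in a
growing set of paths, and this calls for a different notion of loop.

\paragraph{Outline.}
Section~\ref{sec:prelim} defines fair GTSs and their semantics.
Section~\ref{sec:infinite} reduces infinite abstractions to finite ones. The
consequences for completeness and for tree automata are drawn in
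Section~\ref{sec:completeness}, and Section~\ref{sec:conclusions} lists some
remaining questions.

\section{Preliminaries}
\label{sec:prelim}

We fix a finite set of atomic propositions. A \emph{literal} is a proposition
or its negation, and a \emph{valuation} is a maximal consistent set of
literals. A Kripke Structure $K$ has states, initial states, a transition
relation and a valuation $L(s)$ for each state $s$. It is \emph{rooted} if it
has exactly one initial state. As in~\cite{GW}, $\KS$ is the class of all Kripke
Structures, $\KS_{fi}$ contains those with finitely many initial states, and
$\KS_{fb}$ contains the finitely branching members of $\KS_{fi}$. Formulae are
closed formulae of the modal $\mu$-calculus, and $K\models\varphi$ means that
all initial states satisfy $\varphi$.

An \emph{index} is a finite nonempty interval $J\subseteq\mathbb N$. In all
games, a player who has to move and cannot do so loses. We use the positional
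determinacy of parity games with finitely many priorities on arbitrary
graphs~\cite{EJ,Wal}.

\begin{definition}
A \emph{fair GTS of index $J$}, or \emph{$J$-GTS}, is a tuple
$M=\langle S,S^0,\may,\must,L,\Omega\rangle$. Here $S^0\subseteq S$ is the set
of initial states, and each $m\in S$ has
\begin{itemize}
\item a set $\may(m)\subseteq S$ of may successors,
\item a set $\must(m)$ of subsets of $\may(m)$, its must hypertransitions,
\item a consistent set $L(m)$ of literals and a priority $\Omega(m)\in J$.
\end{itemize}
An infinite sequence of states is \emph{fair} if the largest priority occurring
infinitely often in it is even. We call $M$ \emph{image-finite} if every
$\may(m)$ is finite, and \emph{locally finite} if $S^0$ is finite as well.
\end{definition}

Abstract models are not assumed to be finite unless we say so. For convenience
we allow empty hypertransitions. States that have one can be deleted repeatedly
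from a finite model, which neither changes the structures that it abstracts nor
invalidates a formula true on it.

\begin{definition}
The \emph{refinement game} of $K$ and $M$ has positions $(s,m)$, where $s$ is a
state of $K$ and $m$ a state of $M$. Spoiler wins at once if
$L(m)\not\subseteq L(s)$. Otherwise he makes one of two moves.
\begin{itemize}
\item He picks a successor $s'$ of $s$. Duplicator picks $m'\in\may(m)$.
\item He picks $A\in\must(m)$. Duplicator picks a successor $s'$ of $s$ and a
state $m'\in A$.
\end{itemize}
Play continues from $(s',m')$. Duplicator wins an infinite play if its sequence
of abstract states is fair. We say that $M$ \emph{abstracts} $K$, written
$K\preceq M$, if for every initial $s$ she wins from $(s,m)$ for some
$m\in S^0$. We say that $M$ \emph{defines} $\varphi$ if it abstracts exactly the
models of $\varphi$.
\end{definition}

For $J=[0,0]$ this is mixed simulation. The following is the theorem of Janin
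and Walukiewicz~\cite{JW} in our notation.

\begin{proposition}
\label{prop:jw}
Every formula is defined by a finite fair GTS of some index.
\end{proposition}

Their theorem gives an equivalent parity automaton in which each state $q$ is a
disjunction of clauses
$\bigwedge a\wedge\bigwedge_{q'\in P}\lozenge q'\wedge\Box\bigvee P$, with $a$ a
valuation and $P$ a set of states. To obtain a fair GTS, take a state $(q,a,P)$
for each clause, with label $a$ and the priority of $q$. For each $q'\in P$ it
has a hypertransition to the set of clauses of $q'$, and its may successors are
the union of these sets. The clauses of the initial state are initial.

To define truth on abstract models, we present formulae as graphs. A
\emph{property automaton} $\A$ has a finite set $Q$ of states with priorities,
and an initial state $q_0$. Each state has one of the forms $l$, $\bigvee P$,
$\bigwedge P$, $\Box q'$ and $\lozenge q'$, where $l$ is a literal,
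$P\subseteq Q$ and $q'\in Q$. A formula is read as a property automaton on its
subformulae in the usual way, with odd priorities for least fixpoints and even
priorities for greatest fixpoints.

\begin{definition}
The \emph{model checking game} of $M$ and $\A$ has positions $(m,q)$. The move
depends on the form of $q$.
\begin{itemize}
\item For a literal $l$ the play ends, and Verifier wins iff $l\in L(m)$.
\item For $\bigvee P$ Verifier picks $q'\in P$, and for $\bigwedge P$ Refuter
does. Play continues from $(m,q')$.
\item For $\Box q'$, Refuter picks $m'\in\may(m)$. For $\lozenge q'$, Verifier
picks $A\in\must(m)$ and Refuter picks $m'\in A$. After such a \emph{modal}
move, play continues from $(m',q')$.
\end{itemize}
Verifier wins an infinite play if the largest priority of $\A$ seen infinitely
often is even, or if the modal moves form an infinite unfair path of $M$. In the
\emph{game semantics}, $M\models^g\A$ holds if she wins from $(m,q_0)$ for all
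$m\in S^0$. In the \emph{thorough semantics}, $M\models^t\varphi$ holds if every
$K\preceq M$ satisfies $\varphi$. We write $\models^\alpha$ for either
semantics.
\end{definition}

For $J=[0,0]$, the relation $\models^g$ is the standard inductive semantics. On
a Kripke Structure, seen as a $[0,0]$-GTS with a singleton hypertransition for
each transition, it is ordinary truth.

\begin{lemma}
\label{lem:semantics}
If $K\preceq M$ and $M\models^g\A$, then $K\models^g\A$. Moreover, for every
$\varphi$ there is a property automaton $\A$ such that $M\models^t\varphi$ iff
$M\models^g\A$, for all fair GTSs $M$.
\end{lemma}

\begin{proof}
For the first claim, Verifier plays on $K$ while following winning strategies
in the refinement game and in the game on $M$. At a $\Box$-state she treats
Refuter's concrete successor as a move of Spoiler. At a $\lozenge$-state she
treats her own hypertransition in $M$ as a move of Spoiler. In both cases
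Duplicator's answer supplies the remaining moves. If the resulting path in $M$
is infinite, it is fair. Hence Verifier wins on $K$ because she wins on $M$.

For the second claim, let the finite fair GTS $N$ define $\neg\varphi$. Let $\A$
start with the conjunction of the initial states of $N$. A state $n$ of $N$
gets priority $\Omega(n)+1$ and the form
\[
\bigvee_{l\in L(n)}\neg l\ \vee\ \lozenge\bigwedge\may(n)\ \vee
\bigvee_{B\in\must(n)}\Box\bigwedge B ,
\]
written out with auxiliary states of priority $0$. On a Kripke Structure, the
game for $\A$ is the refinement game for $N$ with Verifier as Spoiler. So $\A$
is equivalent to $\varphi$ there, and $M\models^g\A$ implies
$M\models^t\varphi$ by the first claim.

Conversely, let Refuter have a winning strategy from $(m_0,q_0)$ with
$m_0\in S^0$. We build a tree $K$ whose nodes are the finite plays that follow
this strategy and end in a position $(m,n)$ with $n$ a state of $N$. The set
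$L(m)\cup L(n)$ is consistent, since Verifier could otherwise win at a literal.
Label the node by a valuation containing it. The node has a child for each
$A\in\must(m)$ and a child for each $B\in\must(n)$, given by Refuter's answers.
Every child ends in some $(m',n')\in\may(m)\times\may(n)$, with $m'\in A$ in the
child for $A$ and $n'\in B$ in the child for $B$. Along each infinite branch,
the paths in $M$ and $N$ are both fair. Duplicator can therefore follow either
component, so $K\preceq M$ and $K\preceq N$. Thus $M\models^t\varphi$ fails.
\end{proof}

If $M$ is finite, this tree is finitely branching. For finite models it is
therefore immaterial whether thorough semantics quantifies over $\KS$,
$\KS_{fi}$ or $\KS_{fb}$.

We need two further standard tools. A quasi-order is a \emph{well-quasi-order}
(wqo) if every upward closed set is the upward closure of a finite set.
Equivalently, every descending chain of downward closed sets stabilises.
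Well-orders and finite quasi-orders are wqos. So are finite products and finite
disjoint unions of wqos, and the pullback of a wqo along a function.

A \emph{signature} in a parity game is a tuple of ordinals with one entry for
each odd priority. Signatures are well-ordered lexicographically, with larger
priorities more significant. Write $\beta\succ_p\gamma$ if $\beta\ge\gamma$
holds after the entries for priorities below $p$ are dropped, strictly so if $p$
is odd. Note that $\beta\succ_p\gamma\ge\gamma'$ implies $\beta\succ_p\gamma'$.
In an infinite chain $\beta_0\succ_{p_0}\beta_1\succ_{p_1}\cdots$, the largest
priority occurring infinitely often is even. The signature
theorem~\cite{EJ,Wal} states that the even player has a positional strategy on
her winning region, and an assignment $\sig$ of signatures to that region, such
that every move from $x$ to $x'$ allowed by the strategy stays in the region and
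satisfies $\sig(x)\succ_p\sig(x')$, where $p$ is the priority of $x$.

\section{On the Expressiveness of Infinite and Finite Abstractions}
\label{sec:infinite}

We shall cut an infinite abstraction down to a finite one by the following
operation.

\begin{definition}
A quasi-order $\sqsubseteq$ on the states of $M$ is \emph{admissible} if it is
a wqo and relates only states of equal priority. Write $\down X$ for the
downward closure of $X$. For $F\subseteq S$, the \emph{reduct} $M_F$ has the
states in $F$, with their labels and priorities, and
\[
S^0_F=\down S^0\cap F,\qquad
\may_F(m)=\down\may(m)\cap F,\qquad
\must_F(m)=\{\down A\cap F\mid A\in\must(m)\}.
\]
\end{definition}

Section~\ref{sec:order} provides an order for which all reducts still prove the
formula. Section~\ref{sec:delay} makes the abstraction locally finite.
Section~\ref{sec:compact} finds a finite reduct that abstracts enough
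structures, and Section~\ref{sec:collapse} combines the three steps.

\subsection{Ordering abstract states}
\label{sec:order}

Suppose that $M\models^g\A$. Whether Verifier wins an infinite play is an
$\omega$-regular property of the sequence of pairs $(\Omega(m),q)$ along it.
Take a deterministic parity word automaton for this property and run it
alongside the play. A \emph{control} is a pair $c=(q,z)$, where $q$ is a state
of $\A$ and $z$ is a state of the word automaton. There are finitely many
controls. Let $c_0$ be the initial one, and let $\pi(c)$ be the priority of
$z$.

The model checking game is now a parity game on pairs $(m,c)$, in which the
next value of $z$ depends only on $c$ and $\Omega(m)$. Give priority $0$ to the
positions halfway through a $\lozenge$-move. The signature theorem yields a
positional strategy $\sigma$ and a function $\sig$, which we extend by a largest
value $\infty$ outside Verifier's winning region. Then $\sig(m,c_0)<\infty$ for
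all $m\in S^0$, and:
\begin{itemize}
\item[(S)] If $\sig(m,c)<\infty$, then Verifier does not lose immediately at
$(m,c)$. Every position $(m',c')$ that can come next under $\sigma$ has
$\sig(m',c')<\infty$ and $\sig(m,c)\succ_{\pi(c)}\sig(m',c')$.
\end{itemize}

\begin{lemma}
\label{lem:order}
If $M\models^g\A$, then there is an admissible order such that
$M_F\models^g\A$ for every $F\subseteq S$.
\end{lemma}

\begin{proof}
Put $m\sqsubseteq m'$ if $\Omega(m)=\Omega(m')$ and $\sig(m,c)\le\sig(m',c)$ for
all controls $c$. This is the pullback of a finite product of wqos, so it is
admissible.

On $M_F$, Verifier follows $\sigma$, playing $\down A\cap F$ when $\sigma$ plays
$A$. An initial state $m$ of $M_F$ lies below an initial state of $M$, so
$\sig(m,c_0)<\infty$. Suppose that the play moves from $(m,c)$, with
$\sig(m,c)<\infty$, to $(m'',c')$. Then $m''\sqsubseteq m'$ for some $(m',c')$
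that can follow $(m,c)$ under $\sigma$ in $M$. By (S),
\[
\sig(m,c)\succ_{\pi(c)}\sig(m',c')\ge\sig(m'',c').
\]
So the value $\infty$ never occurs, and Verifier loses no finite play. In an
infinite play the signatures form a chain, so the word automaton accepts and
she wins.
\end{proof}

\subsection{Local finiteness}
\label{sec:delay}

An odd priority lets Duplicator postpone a choice for a finite time. We use it
to replace a choice among infinitely many states by a sequence of finite
choices.

\begin{lemma}
\label{lem:delay}
Let $M$ be a countable $J$-GTS with $M\models^g\A$. Assume that $\min J$ is odd,
or that $M$ is image-finite and $J$ contains an odd number. Then there is a
locally finite $J$-GTS $M'$ with $M'\models^g\A$ that abstracts every structure
abstracted by $M$.
\end{lemma}

\begin{proof}
Let $o$ be the least odd number in $J$. Choose finite sets
$S_0\subseteq S_1\subseteq\cdots$ with union $S$. If $M$ is image-finite,
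choose them so that $S_{n+1}$ contains all may successors of states in $S_n$.

Take $\sigma$ and $\sig$ as above. The \emph{type} $\theta(m)$ of a state
records $L(m)$, $\Omega(m)$, the controls $c$ with $\sig(m,c)<\infty$, and the
disjuncts that $\sigma$ chooses at these positions. There are finitely many
types. A \emph{direction} is a control or the symbol $\Box$. Put
$R_\Box(m)=\may(m)$. If $\sigma$ chooses a hypertransition at $(m,c)$, call it
$R_c(m)$; otherwise $R_c(m)$ is undefined. The type of $m$ determines which
$R_c(m)$ are defined.

A \emph{trace} of length $n$ is a sequence $m_0d_1m_1\cdots d_nm_n$ with
$m_0\in S^0$ and $m_i\in R_{d_i}(m_{i-1})$. Its \emph{shadow} is obtained by
replacing each state by its type. A state of $M'$ at level $n$ is a triple
$(w,r,j)$ with $j\in J$ such that, for some trace of length $n$,
\begin{itemize}
\item $w$ is the shadow of the trace, and
\item $r$ is a possibly empty prefix of $m_0\cdots m_n$ with all entries in
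$S_n$.
\end{itemize}
We call the states in $r$ \emph{revealed}. The triple has priority $j$ and the
label recorded in the last type of $w$. Its \emph{$d$-successors} are the states
$(wd\theta,r',j')$ at level $n+1$ such that either $r'=r$ and $j'=o$, or
$r'=rm$ and $j'=\Omega(m)$ for some $m$. All $d$-successors are may successors.
For each control $c$ such that $R_c$ is defined for the last type of $w$, the
set of $c$-successors is a must hypertransition. The initial states are the
triples $(\theta(m_0),\varepsilon,o)$ with $m_0\in S^0$. Every level is finite,
so $M'$ is locally finite.

Suppose that $K\preceq M$. In the game for $M'$, Duplicator maintains a trace
that follows her winning strategy for $M$. She treats a concrete move of
Spoiler as a step in direction $\Box$, and the hypertransition for $c$ as the
move $R_c(m_n)$ in direction $c$. On entering level $n+1$ she extends the
shadow, and she reveals the first unrevealed state if it lies in $S_{n+1}$. In
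an infinite play every state of the trace is eventually revealed. The priorities
seen in $M'$ are thus those of a fair path of $M$, with copies of $o$ inserted.
If $o=\min J$, the insertions do not change the largest recurring priority. If
$M$ is image-finite, there are only finitely many insertions, because after the
first revelation every step reveals a state. Hence $K\preceq M'$.

It remains to show that $M'\models^g\A$. Verifier computes the controls from the
priorities recorded in the types. She chooses disjuncts as the current type
prescribes. At a $\lozenge$-state with control $c$ she chooses the set of
$c$-successors. Consider a finite play that has reached level $n$, and any trace
with the current shadow. Replacing the state at each level $i$ by $m_i$ gives a
play on $M$ that follows $\sigma$. By induction, Verifier's moves are therefore
always defined, and she loses no finite play. The same replacement shows that
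she wins every infinite play with finitely many modal moves.

Finally, consider a play with infinitely many modal moves. If its path in $M'$
is unfair, she wins. If it is fair, then infinitely many states are revealed,
since $o$ is odd. They form an infinite trace whose shadow is the one built
during the play. Its priorities arise from those of the fair path by deleting
copies of $o$, so the trace is fair. Substituting it gives a play on $M$ that
follows $\sigma$ along a fair path. Hence the parity condition of $\A$ holds,
and she wins.
\end{proof}

\subsection{Finite reducts}
\label{sec:compact}

The next proposition is the main step. It does not involve a formula.

\begin{proposition}
\label{prop:compact}
Let $M$ be a locally finite fair GTS with an admissible order. If $M$ abstracts
every finitely branching rooted Kripke Structure, then for some finite $F$ the
reduct $M_F$ abstracts every Kripke Structure.
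\end{proposition}

We fix such an $M$, of index $J$, for this subsection. A \emph{history} of
length $n$ is a path $y=m_0\cdots m_n$ of may transitions with $m_0\in S^0$.
Put $\last(y)=m_n$. Let $\ell_j(y)$ be the last position of $y$ with priority
$j$, or $-1$ if there is none. The \emph{weight} of $y$ is
\[
\wt(y)=\bigl(\last(y),(\ell_j(y))_{j\in J}\bigr)
\ \in\ W=S\times(\mathbb N\cup\{-1\})^J .
\]
The componentwise order $\le$ on $W$ is a wqo.

For $k\le n$, the \emph{$k$-class} of $y$ consists of the histories that share
with $y$ both the prefix $m_0\cdots m_k$ and the largest priority at positions
$k$ and later. If $k\le k'$, two histories in the same $k'$-class are in the
same $k$-class. For a history $x$ of length $k$, let $C(x)$ be its own
$k$-class. Thus $C(x)$ contains the extensions of $x$ in which no later priority
exceeds that of $\last(x)$.

\begin{definition}
\label{def:loop}
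Let $H_0,H_1,\ldots$ be finite sets of histories of lengths $0,1,\ldots$
respectively, such that each member of $H_{n+1}$ extends a member of $H_n$. A
\emph{loop ending at $n$} consists of numbers $k\le i<n$, a history $x\in H_k$
whose last state has an even priority $j$, and a function $g\colon H_i\to H_n$
such that:
\begin{itemize}
\item[(L1)] for each $y\in H_i$, the history $g(y)$ is in the $k$-class of $y$,
and $\wt(y)\le\wt(g(y))$;
\item[(L2)] the set $H_i\cap C(x)$ is nonempty, and $\ell_j(g(y))>i$ for each
$y$ in it.
\end{itemize}
\end{definition}

Condition (L1) will allow us to return from round $n$ to round $i$, with $y$
taking the place of $g(y)$. Condition (L2) says that the histories in $C(x)$
have made progress in between. The classes and the numbers $\ell_j$ ensure that
this progress is not undone when different loops are interleaved.

\begin{lemma}
\label{lem:loop}
Let $H_0,H_1,\ldots$ be an infinite sequence as in Definition~\ref{def:loop}. If
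some fair path has its prefix $x_n$ of length $n$ in $H_n$ for every $n$, then
there is a loop.
\end{lemma}

\begin{proof}
Fix a nonprincipal ultrafilter on $\mathbb N$, and let ``for almost all $n$''
refer to it. For a set $C$ of histories, define the downward closed set
\[
\lim C=\{b\in W\mid\text{for almost all $n$, some $y\in C\cap H_n$ has
$b\le\wt(y)$}\}.
\]
We first observe that
\begin{equation}
\label{eq:lim}
\text{for almost all $n$, every $y\in C\cap H_n$ has $\wt(y)\in\lim C$.}
\end{equation}
Indeed, the complement of $\lim C$ is the upward closure of finitely many
elements. For each such element $b$ and almost all $n$, no $y\in C\cap H_n$ has
$b\le\wt(y)$. Intersecting these finitely many sets of numbers
gives~\eqref{eq:lim}.

Let $j$ be the largest recurring priority of the fair path; it is even. Let $I$
be the infinite set of positions of the path that have priority $j$ and are not
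followed by a larger priority. For $k<k'$ in $I$ we have
$C(x_{k'})\subseteq C(x_k)$. The sets $\lim C(x_k)$ with $k\in I$ therefore form
a descending chain. Choose $k\in I$ from which this chain is constant.

Since $H_k$ and $J$ are finite, only finitely many $k$-classes meet the sets
$H_n$ with $n\ge k$. Choose $i\ge k$ such that the conclusion of~\eqref{eq:lim}
holds at $i$ for each of these classes. Then choose $k'\in I$ with $k'>i$.

For $y\in H_i$, let $D_y=C(x_{k'})$ if $y\in C(x_k)$, and let $D_y$ be the
$k$-class of $y$ otherwise. In both cases $D_y$ is contained in the $k$-class of
$y$. Also $\wt(y)\in\lim D_y$, by the choice of $i$ and because
$\lim C(x_k)=\lim C(x_{k'})$. As $H_i$ is finite, there is one $n>i$ such that
every $y\in H_i$ has some $g(y)\in D_y\cap H_n$ with $\wt(y)\le\wt(g(y))$. This
gives (L1). For (L2), take $x=x_k$. Then $x_i\in H_i\cap C(x)$. For
$y\in H_i\cap C(x)$, the history $g(y)$ extends $x_{k'}$, so
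$\ell_j(g(y))\ge k'>i$.
\end{proof}

We next define the \emph{covering game}. In it, Builder tries to construct a
Kripke Structure together with a strategy for Spoiler, and Selector follows one
branch of the construction. The game starts with $H_0=S^0$. A round from $H_n$
proceeds as follows.
\begin{enumerate}
\item Builder picks a valuation $a$. To every $y\in H_n$ with
$L(\last(y))\subseteq a$ he assigns a \emph{challenge}, which is either the
symbol $\star$ or a hypertransition $A_y\in\must(\last(y))$.
\item Selector picks a history $\hat y$ with challenge $\star$, and loses if
there is none. Then
\[
H_{n+1}=\{\hat y\,m\mid m\in\may(\last(\hat y))\}\ \cup\
\{y\,m\mid\text{$y$ has a challenge $A_y$ and $m\in A_y$}\}.
\]
\end{enumerate}
Selector wins as soon as the sequence $H_0,H_1,\ldots$ contains a loop. Builder
wins infinite plays without a loop. By local finiteness each $H_n$ is finite,
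and both players have finitely many moves in each round.

\begin{lemma}
\label{lem:selector}
Selector has a winning strategy in the covering game.
\end{lemma}

\begin{proof}
Her objective is open, so the game is determined. Suppose that Builder has a
winning strategy. Let $K$ be the tree of finite sequences of rounds that follow
it. A node is labelled by the valuation that Builder picks next, and has one
child for each choice of Selector. The tree is rooted and finitely branching.
So Duplicator has a winning strategy in the refinement game of $K$ and $M$,
starting from the root and some $m_0\in S^0$.

We let Spoiler play against this strategy so that, at a node reached after $n$
rounds, the abstract history $y$ of the play lies in the set $H_n$ of that node.
This holds at the root. Since Duplicator's strategy is winning, $L(\last(y))$ is
contained in the label of the node, so Builder assigns a challenge to $y$. If it
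is $\star$, Spoiler moves to the child in which Selector picks $y$. If it is
$A_y$, he plays $A_y$. In both cases every answer of Duplicator preserves the
invariant.

Spoiler can always move and Duplicator wins, so the play is infinite and its
abstract path is fair. By Lemma~\ref{lem:loop}, the corresponding branch of $K$
contains a loop. This contradicts the choice of Builder's strategy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Let $T$ be the tree of sequences of rounds that follow Selector's winning
strategy, stopped at the first loop. It is finitely branching and has no
infinite branch, so it is finite. Write $H(u)$ for the set of histories at a
node $u$. Every inner node has a child for each move of Builder. For each leaf
$v$, fix a loop $(k_v,i_v,x_v,g_v)$ ending there. The ancestor $v^\uparrow$ of
$v$ at depth $i_v$ is an inner node, and $g_v$ maps $H(v^\uparrow)$ to $H(v)$.
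Let $F$ be the finite set of states that occur in histories of $T$. Note that
$S^0\subseteq F$.

Suppose that $M_F$ does not abstract some $K$. Then $K$ has an initial state
$s_0$ such that Spoiler wins the refinement game of $K$ and $M_F$ from
$(s_0,m)$ for all $m\in S^0$. Let $\rho$ be a positional strategy that wins
throughout his winning region. We shall construct a fair play that follows
$\rho$.

\medskip\noindent\emph{A walk through $T$.}
We define states $s_t$ of $K$ and inner nodes $u_t$ of $T$, with $u_0$ the root.
We maintain that Spoiler wins from $(s_t,\last(y))$ for every $y\in H(u_t)$.

Given $s_t$ and $u_t$, consider the following move of Builder. The valuation is
$L(s_t)$. For $y\in H(u_t)$ with $L(\last(y))\subseteq L(s_t)$, look at the move
of $\rho$ at $(s_t,\last(y))$. If it is a successor of $s_t$, assign $\star$ to
$y$. If it is a hypertransition of $M_F$, assign some $A_y\in\must(\last(y))$
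for which $\down A_y\cap F$ is that hypertransition.

Selector's strategy answers with a history $\hat y$ and leads to a child $v$ of
$u_t$. Let $s_{t+1}$ be the successor that $\rho$ picks at
$(s_t,\last(\hat y))$. We define $u_{t+1}$, and a history $y^+\in H(v)$ for each
$y\in H(u_{t+1})$, as follows.
\begin{itemize}
\item If $v$ is an inner node, then $u_{t+1}=v$ and $y^+=y$.
\item If $v$ is a leaf, then $u_{t+1}=v^\uparrow$ and $y^+=g_v(y)$. We say that
the walk \emph{jumps from $v$}.
\end{itemize}
Write $y^+=y^-m$. We call $y^-\in H(u_t)$ the \emph{predecessor} of $y$ at this
step. In both cases $\wt(y)\le\wt(y^+)$, so $\last(y)\sqsubseteq m$. Also
$\last(y)\in F$. If $y^-=\hat y$, it follows that
$\last(y)\in\may_F(\last(y^-))$. Otherwise it follows that
$\last(y)\in\down A_{y^-}\cap F$. In either case,
\[
(s_t,\last(y^-))\ \longrightarrow\ (s_{t+1},\last(y))
\]
is a round of the refinement game for $M_F$ that follows $\rho$. In particular,
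the invariant is maintained.

A \emph{thread} is an infinite sequence of histories $y_t\in H(u_t)$ in which
$y_t$ is the predecessor of $y_{t+1}$. Each thread yields a play
$(s_t,\last(y_t))_{t\ge0}$ that follows $\rho$. It remains to find a thread
whose last states form a fair sequence.

\medskip\noindent\emph{A thread with no large recurring priority.}
As $T$ is finite, the walk jumps infinitely often. Among the leaves from which
it jumps infinitely often, fix $v$ with the least $k_v$. Put $k=k_v$ and
$x=x_v$, and let $j$ be the even priority of $\last(x)$. Choose a time $t_0$,
immediately after a jump from $v$, after which the walk jumps only from leaves
that it uses infinitely often. Each such leaf $v'$ has $i_{v'}\ge k_{v'}\ge k$.
So $u_t$ has depth at least $k$ for all $t\ge t_0$.

Let $t\ge t_0$ and $y\in H(u_{t+1})\cap C(x)$. Then $y^+\in C(x)$, because a
jump from $v'$ preserves $k_{v'}$-classes by (L1), and hence $k$-classes. The
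predecessor $y^-$ is a prefix of $y^+$ of length at least $k$, so it lies in
$C(x)$ too. The pairs $(t,y)$ with $t\ge t_0$ and $y\in H(u_t)\cap C(x)$ thus
form a forest under the predecessor relation, with its roots at time $t_0$. Its
levels are finite. By (L2), the level following each jump from $v$ is nonempty.
K\"onig's lemma gives an infinite branch, which we extend back to time $0$ by
taking predecessors. We obtain a thread with $y_t\in C(x)$ for all $t\ge t_0$.
In particular, $\Omega(\last(y_t))\le j$ for all $t\ge t_0$.

\medskip\noindent\emph{The thread is fair.}
Suppose that $\Omega(\last(y_t))\ne j$ for all $t\ge t_1$, where $t_1\ge t_0$.
For such $t$, write $y_{t+1}^+=y_t\,m$. Since $\last(y_{t+1})\sqsubseteq m$ and
the order is admissible, $\Omega(m)\ne j$. Hence
\[
\ell_j(y_{t+1})\ \le\ \ell_j(y_{t+1}^+)\ =\ \ell_j(y_t).
\]
Whenever the step is a jump from $v$, the inequality is strict, since
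$y_{t+1}$ has length $i_v$ and $\ell_j(y_{t+1}^+)>i_v$ by (L2). This happens
infinitely often, which is impossible for integers that are at least $-1$.

So $j$ is the largest recurring priority of the states $\last(y_t)$. The thread
gives a play that follows $\rho$ and is won by Duplicator, a contradiction.
\end{proof}

\subsection{From countable to finite abstractions}
\label{sec:collapse}

We state the result for two formulae. The formula $\psi$ describes the systems
to be verified, and $\varphi$ is the property to be proved.

\begin{theorem}
\label{thm:collapse}
Let $M$ be a countable $J$-GTS with $M\models^\alpha\varphi$ that abstracts
every finitely branching rooted model of $\psi$. Assume one of the following:
\begin{itemize}
\item[(a)] $M$ is locally finite;
\item[(b)] $M$ is image-finite and $J$ contains an odd number;
\item[(c)] $\min J$ is odd.
\end{itemize}
Then there is a finite $J$-GTS $M^*$ with $M^*\models^\alpha\varphi$ that
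abstracts every model of $\psi$.
\end{theorem}

\begin{proof}
Choose $\A$ such that $\models^\alpha\varphi$ coincides with $\models^g\A$. For
game semantics this is $\varphi$ itself, and for thorough semantics it is given
by Lemma~\ref{lem:semantics}. By Lemma~\ref{lem:delay} we may assume~(a). Order
the states of $M$ by Lemma~\ref{lem:order}.

Let $N$ be a finite fair GTS, of any index, that defines $\neg\psi$, and order
its states by equality. The disjoint union of $M$ and $N$ is locally finite, has
an admissible order, and abstracts every finitely branching rooted structure.
By Proposition~\ref{prop:compact}, some finite reduct of it abstracts all
structures. This reduct is the disjoint union of a reduct $M_F$ and a reduct
$N_G$.

Passing from $N$ to $N_G$ only restricts the choices of Duplicator. She
therefore cannot win from a concrete state satisfying $\psi$ together with an
initial state of $N_G$. So $M_F$ abstracts every model of $\psi$. It has index
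$J$, and $M_F\models^g\A$ by Lemma~\ref{lem:order}.
\end{proof}

In particular, if $\min J$ is odd, every formula defined by a countable $J$-GTS
is defined by a finite one: take $\psi=\varphi$ and thorough semantics. The
theorem also determines what happens when the least priority is even. After
shifting all priorities by an even number, such an index has the form $[2,k]$.

\begin{corollary}
\label{cor:even}
For $k\ge2$ the following are equivalent.
\begin{enumerate}
\item Some countable $[2,k]$-GTS $M$ with $M\models^\alpha\varphi$ abstracts
every finitely branching rooted model of $\psi$.
\item Some finite $[1,k]$-GTS $M$ with $M\models^\alpha\varphi$ abstracts every
model of $\psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
A $[2,k]$-GTS is also a $[1,k]$-GTS, so the first statement implies the second
by Theorem~\ref{thm:collapse}(c).

Conversely, let $M$ be as in the second statement. Define $M'$ on
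$S\times\mathbb N$, with initial states $S^0\times\mathbb N$. The state $(m,n)$
has label $L(m)$ and priority $\max(2,\Omega(m))$. Its may successors are the
pairs $(m',n')$ with $m'\in\may(m)$, where we require $n'<n$ if $\Omega(m)=1$.
For each $A\in\must(m)$, the may successors with $m'\in A$ form a
hypertransition. An infinite path of $M'$ is fair iff its projection to $M$ is
fair. So Verifier can copy a winning strategy from $M$, and
$M'\models^\alpha\varphi$, using Lemma~\ref{lem:semantics} for thorough
semantics.

Let $K\preceq M$ be finitely branching, and fix a positional winning strategy
for Duplicator. Spoiler has finitely many moves at each position, and no play
following the strategy stays at priority $1$ forever. By K\"onig's lemma, the
initial blocks of priority $1$ in plays from a winning position $(s,m)$ have a
finite maximal length. Duplicator wins on $M'$ by using this length as the
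second component.
\end{proof}

For $k=2$, this says that countable GTSs without fairness have exactly the power
of finite GTSs with B\"uchi fairness, as far as verifying the finitely branching
models of a formula is concerned.

\section{Completeness}
\label{sec:completeness}

An \emph{abstraction formalism} $\F$ consists of a class $\C$ of concrete
structures, a class of finite abstract models, an abstraction relation and a
semantics~\cite{GW}. Its \emph{completeness set} $\compl(\F)$ contains the
satisfiable formulae $\varphi$ such that every model of $\varphi$ in $\C$ has an
abstraction on which $\varphi$ is true. We write $\GTS_J^\alpha(\C)$ for the
formalism of finite $J$-GTSs over $\C$, with $\preceq$ and $\models^\alpha$.

\subsection{Characterisation of completeness sets for fair GTSs}

We can now prove our main result.

\begin{theorem}
\label{thm:uniform}
Let $J$ contain an odd number. Suppose that every finitely branching rooted
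model of $\psi$ is abstracted by some finite $J$-GTS $M$ with
$M\models^\alpha\varphi$. Then a single finite $J$-GTS $M^*$ with
$M^*\models^\alpha\varphi$ abstracts every model of $\psi$.
\end{theorem}

\begin{proof}
Up to isomorphism, there are countably many finite $J$-GTSs on which $\varphi$
is true. Their disjoint union is countable and image-finite, and $\varphi$ is
true on it. By assumption it abstracts every finitely branching rooted model of
$\psi$. Apply Theorem~\ref{thm:collapse}(b).
\end{proof}

\begin{theorem}
\label{thm:sets}
Let $J$ contain an odd number, let $\C$ be $\KS$, $\KS_{fi}$ or $\KS_{fb}$, and
let $\varphi$ be satisfiable. Then:
\begin{enumerate}
\item $\varphi\in\compl(\GTS^t_J(\C))$ iff some finite $J$-GTS defines
$\varphi$;
\item $\varphi\in\compl(\GTS^g_J(\C))$ iff some finite $J$-GTS $M$ defines
$\varphi$ and satisfies $M\models^g\varphi$.
\end{enumerate}
In particular, neither set depends on which of the three classes is chosen.
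\end{theorem}

\begin{proof}
Each of the classes contains all finitely branching rooted structures. If
$\varphi$ is in the completeness set, Theorem~\ref{thm:uniform} with
$\psi=\varphi$ gives a finite $M\models^\alpha\varphi$ that abstracts all models
of $\varphi$. It abstracts nothing else, by the definition of $\models^t$ or by
Lemma~\ref{lem:semantics}. So it defines $\varphi$. Conversely, a model as in
the statement abstracts every model of $\varphi$, and $\varphi$ is true on it.
\end{proof}

The odd priority cannot be dispensed with. An index without one consists of a
single even number and gives plain GTSs. Their completeness sets over the three
classes, under inductive semantics, are pairwise
different~\cite[Theorem~6]{GW}.

Theorem~\ref{thm:uniform} turns a lower bound on the index needed to define a
formula into a single system that cannot be verified with less. For example:

\begin{corollary}
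For every index $J$ there are a formula $\varphi$, over a suitable finite set of
propositions, and a finitely branching rooted model $K$ of $\varphi$, such that
no finite $J$-GTS abstracting $K$ proves $\varphi$ under either semantics.
\end{corollary}

\begin{proof}
Enlarge $J$, if necessary, so that it contains an odd number. The refinement
game presents a finite $J$-GTS as an alternating parity automaton with
priorities in $J$. Such automata translate to formulae whose alternation depth
is bounded in terms of $J$. As the alternation hierarchy is strict~\cite{Bra},
some $\varphi$ is not defined by any finite $J$-GTS. The contrapositive of
Theorem~\ref{thm:uniform}, for $\psi=\varphi$ and thorough semantics, provides
$K$. The claim for game semantics follows by Lemma~\ref{lem:semantics}.
\end{proof}

\subsection{Expressiveness and completeness}

For formalisms over the same class $\C$, write $\F_1\sqsubseteq_{cmp}\F_2$ if
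$\compl(\F_1)\subseteq\compl(\F_2)$. Write $\F_1\sqsubseteq_{ex}\F_2$ if each
abstract model of $\F_1$ abstracts the same members of $\C$ as some abstract
model of $\F_2$. These are the preorders of~\cite{GW}, except that we take
abstract models together with their sets of initial states. Greater completeness
does not imply greater expressiveness in general~\cite[Theorem~4]{GW}. It does
when the more complete formalism is one of ours.

\begin{theorem}
\label{thm:preorders}
Let $J$ contain an odd number and let $\C$ be $\KS$, $\KS_{fi}$ or $\KS_{fb}$.
Let $\F$ be any formalism over $\C$ with thorough semantics, in which the
structures abstracted by each abstract model are the models in $\C$ of some
formula. Then
\[
\F\sqsubseteq_{cmp}\GTS^t_J(\C)\quad\Longleftrightarrow\quad
\F\sqsubseteq_{ex}\GTS^t_J(\C).
\]
\end{theorem}

\begin{proof}
The implication from right to left is~\cite[Proposition~1]{GW}: under thorough
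semantics, models that abstract the same structures prove the same formulae.

For the other implication, take an abstract model of $\F$, and let $\chi$ be the
formula that describes it. If $\chi$ is unsatisfiable, it is defined by a
$J$-GTS without initial states. Otherwise the abstract model itself shows that
$\chi\in\compl(\F)$. Then $\chi\in\compl(\GTS^t_J(\C))$, and by
Theorem~\ref{thm:sets} some finite $J$-GTS defines $\chi$.
\end{proof}

\subsection{Tree automata}

Finally, we consider infinite binary trees over a finite alphabet. A
\emph{$J$-automaton} is a nondeterministic parity tree automaton with a set of
initial states and priorities in $J$. A language is \emph{regular} if it is
recognised by a finite automaton of some index.

\begin{theorem}
\label{thm:trees}
A regular tree language $U$ is recognised by a finite $J$-automaton in each of
the following cases:
\begin{enumerate}
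\item $J$ contains an odd number, and $U$ is a union of languages recognised by
finite $J$-automata;
\item $\min J$ is odd, and $U$ is recognised by a $J$-automaton with countably
many states.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the proof of Theorem~\ref{thm:collapse} with different one-step moves,
which we now specify.

By taking transitions as states, we may assume that each state $m$ of an
automaton has a letter $\lambda(m)$ and two sets of successors $R_0(m)$ and
$R_1(m)$. Acceptance is then a game that replaces the refinement game. At a tree
node and a state $m$, Spoiler wins if the node does not carry $\lambda(m)$.
Otherwise he picks $d\in\{0,1\}$, Duplicator picks a state in $R_d(m)$, and play
moves to the child in direction $d$. Conversely, such a system is an ordinary
automaton, with transitions
$\{m\}\times\{\lambda(m)\}\times R_0(m)\times R_1(m)$. In both cases of the
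theorem, $U$ is recognised by a countable system $M$ of index $J$. In the first
case we take a disjoint union of finite systems, so $M$ is image-finite. A
reduct $M_F$ has the successor sets $\down R_d(m)\cap F$.

Let $N$ be a finite system for the complement of $U$. In place of the model
checking game, use the following game on pairs $(m,n)$ of states of $M$ and $N$.
Verifier wins if $\lambda(m)\ne\lambda(n)$. Otherwise she picks $d$, and Refuter
picks the next pair from $R_d(m)\times R_d(n)$. She wins an infinite play unless
both paths are fair. A winning strategy of Refuter from a pair of initial states
is precisely a tree with accepting runs of both systems. So Verifier wins from
all such pairs iff the language of $M$ is contained in $U$. Her winning
condition is $\omega$-regular. Controls, signatures and property (S) are
obtained as before, with the states of $N$ in place of $Q$ and one initial
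control for each initial state of $N$.

The proof of Lemma~\ref{lem:order} applies with Verifier copying the directions
chosen by $\sigma$. In Lemma~\ref{lem:delay}, the directions are now $0$ and
$1$. A type records the letter, the priority, the winning controls and the
directions chosen by $\sigma$. The set $R_d$ of a state of $M'$ is its set of
$d$-successors. Duplicator maintains and reveals a trace as before, and Verifier
plays the direction prescribed by the current type. Substituting a trace again
turns her plays into plays that follow $\sigma$.

In the covering game, Builder picks a letter and assigns a direction to each
history whose last state has this letter. Selector picks $d\in\{0,1\}$. The set
$H_{n+1}$ consists of the histories $ym$ such that $y$ was assigned $d$ and
$m\in R_d(\last(y))$. Lemma~\ref{lem:loop} does not refer to the moves. In
Lemma~\ref{lem:selector}, a strategy of Builder labels the full binary tree, and
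Spoiler plays the direction assigned to the current history. In the proof of
Proposition~\ref{prop:compact}, Builder plays the letter at $s_t$ and the
directions chosen by $\rho$, and $s_{t+1}$ is the child in Selector's direction.
Each predecessor step is then a round that follows $\rho$, and the construction
of the fair thread is unchanged.

Thus, after making $M$ locally finite, we find a finite reduct of the disjoint
union of $M$ and $N$ that accepts every tree. Its part $M_F$ accepts all of $U$.
By the analogue of Lemma~\ref{lem:order}, it accepts nothing else.
\end{proof}

So if $J$ contains an odd number and a regular language $U$ does not have index
$J$, one tree witnesses this. There is a tree in $U$ such that every finite
$J$-automaton accepting it also accepts a tree outside $U$.

\section{Conclusions and future work}
\label{sec:conclusions}

For every index with an odd priority, the freedom to choose a new abstraction
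for each system does not enlarge the set of $\mu$-calculus formulae that can
always be verified. Under thorough semantics, completeness for a formula is the
same as definability. The dependence on the class of concrete structures, found
by Gazda and Willemse for plain GTSs, occurs at no other index.

Several questions remain. Our proof gives no bound on the size of the uniform
abstraction. It identifies membership in the thorough completeness set with
definability in a given index, but does not provide an algorithm for either.
Alternating abstractions, such as focused transition systems~\cite{DN04}, are
not covered by Theorem~\ref{thm:uniform}. Under thorough semantics, several of
their states may imply a formula jointly although none does alone, so the order
of Lemma~\ref{lem:order} has no evident counterpart. It would be interesting to
know at which alternating indices completeness and expressiveness still agree.

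\begin{thebibliography}{99}

\bibitem{AGJ} L. de Alfaro, P. Godefroid and R. Jagadeesan.
Three-valued abstractions of games: uncertainty, but with precision.
LICS 2004.

\bibitem{Bra} J. C. Bradfield.
The modal mu-calculus alternation hierarchy is strict.
\emph{Theoretical Computer Science} 195, 1998.

\bibitem{BJK} T. Br\'azdil, P. Jan\v{c}ar and A. Ku\v{c}era.
Reachability games on extended vector addition systems with states.
ICALP 2010.

\bibitem{CMS} F. Cavallari, H. Michalewski and M. Skrzypczak.
A characterisation of $\Pi^0_2$ regular tree languages.
MFCS 2017.

\bibitem{CRR} K. Chatterjee, M. Randour and J.-F. Raskin.
Strategy synthesis for multi-dimensional quantitative objectives.
\emph{Acta Informatica} 51, 2014.

\bibitem{CL} T. Colcombet and C. L\"oding.
The non-deterministic Mostowski hierarchy and distance-parity automata.
ICALP 2008.

\bibitem{DN04} D. Dams and K. S. Namjoshi.
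The existence of finite abstractions for branching time model checking.
LICS 2004.

\bibitem{DN05} D. Dams and K. S. Namjoshi.
Automata as abstractions.
VMCAI 2005.

\bibitem{EJ} E. A. Emerson and C. S. Jutla.
Tree automata, mu-calculus and determinacy.
FOCS 1991.

\bibitem{FH} H. Fecher and M. Huth.
Complete abstractions through extensions of disjunctive modal transition systems.
Bericht 0604, Christian-Albrechts-Universit\"at zu Kiel, 2006.

\bibitem{GW} M. Gazda and T. A. C. Willemse.
Expressiveness and completeness in abstraction.
EXPRESS/SOS 2012. arXiv:1208.2748.

\bibitem{GH} P. Godefroid and M. Huth.
Model checking vs.\ generalized model checking: semantic minimizations for
temporal logics.
LICS 2005.

\bibitem{IL} O. Idir and K. Lehtinen.
Using games and universal trees to characterise the nondeterministic index of
tree languages.
ICALP 2025.

\bibitem{JW} D. Janin and I. Walukiewicz.
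Automata for the modal $\mu$-calculus and related results.
MFCS 1995.

\bibitem{KP} Y. Kesten and A. Pnueli.
Verification by augmented finitary abstraction.
\emph{Information and Computation} 163, 2000.

\bibitem{KNPS} D. Kuperberg, D. Niwi\'nski, P. Parys and M. Skrzypczak.
Generalised quantifiers based on Rabin-Mostowski index.
arXiv:2601.04739, 2026.

\bibitem{Lan} L. H. Landweber.
Decision problems for $\omega$-automata.
\emph{Mathematical Systems Theory} 3, 1969.

\bibitem{Niw} D. Niwi\'nski.
On fixed-point clones.
ICALP 1986.

\bibitem{NPS} D. Niwi\'nski, P. Parys and M. Skrzypczak.
A dichotomy theorem for ordinal ranks in MSO.
STACS 2025. Extended version: arXiv:2501.05385.

\bibitem{SG} S. Shoham and O. Grumberg.
Monotonic abstraction-refinement for CTL.
TACAS 2004.

\bibitem{SW} M. Skrzypczak and I. Walukiewicz.
Deciding the topological complexity of B\"uchi languages.
ICALP 2016.

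\bibitem{Wal} I. Walukiewicz.
Monadic second-order logic on tree-like structures.
\emph{Theoretical Computer Science} 275, 2002.

\end{thebibliography}

\end{document}
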